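# The Time Cost of Connectivity Maintenance in Hexagonal Abstractions of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time a team of agents can lose by planning on a hexagonal partition while preserving its communication links. At each step, every agent moves to one of the six adjacent cells. Links are certified from the occupied cells, there are no obstacles or collision constraints, and all agents must reach their targets simultaneously. Let the travel distance be $d$, the diameter of the team $L$ and the sensing range $H$, all in cells, with $d$ at least a fixed multiple of $H$. In the continuum, straight-line motion preserves every link and takes time at most $d$. First, we prove that for every fixed sensing range the abstraction needs $\Theta(d+\sqrt{dL})$ steps in the worst case. A plan without communication attains this bound, and no centralized planner improves its order, even if agents may wait. Second, we prove, uniformly in $H$, that the worst-case slowdown is bounded if and only if $L/(dH)$ is bounded. This is a necessary and sufficient condition on the cell size. The lower bound combines a Korn-type inequality with the integrality of lattice displacements.

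**Keywords:** multi-agent systems, discrete abstractions, connectivity maintenance, timed specifications.

## I. Introduction

Planning under temporal logic specifications usually starts by replacing each agent with a transition system over a partition of the workspace. When the specifications contain deadlines, this replacement can destroy feasibility, because the discrete motion may be slower than the continuous one. For a single agent on a regular grid in free space, the loss is a constant factor.

Decentralized abstractions of coupled agents were developed in [2] and combined with Metric Interval Temporal Logic (MITL) in [1], [3]. In the framework of Nikou, Heshmati-alamdari, Verginis and Dimarogonas [1], the cells are hexagons, every agent changes cell at every step, and every initially connected pair must stay connected. That work addresses the correctness of a plan once one is found. We ask the converse question: *by how much must a deadline that the continuous team can meet be extended before the abstraction can meet it?*

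The closest results concern the stretch of coordinated motion, that is, the ratio of completion time to travel distance. Demaine et al. [4] obtain constant stretch for collision-free motion on rectangular grids. For labeled swarms that must also remain connected, Fekete et al. [5] obtain constant stretch for scaled configurations and prove a lower bound of $\Omega(\sqrt N)$ for $N$ robots. Their lower bound has travel distance one and relies on collision avoidance, and their swarm may change its links. The computational complexity of path finding under communication constraints is treated in [6]. In symbolic dynamics, Chandgotia and Marcus [7] study graph homomorphisms under simultaneous moves of all vertices. They consider the diameter of the resulting space, whereas we need the distance between two homomorphisms that are pointwise close.

In our setting agents do not obstruct each other and the continuous problem is convex, so any delay is caused by the abstraction alone. For the model of Section III and $d\ge c_0H$, we show that the worst-case number of steps $\tau$ satisfies

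$$
c\Big(d+\sqrt{dL/H}\Big)\ \le\ \tau\ \le\ C\min\Big\{Hd+\sqrt{HdL},\ \ d+L/H\Big\},
$$

with absolute constants $c_0,c,C$. Thus a short maneuver of a large team can take a time of the order of the geometric mean of the travel distance and the team diameter. As in [5], the square root comes from balancing the time spent creating room against the time spent using it. We know of no earlier bounds of this kind for the preservation of a prescribed set of links.

Section II fixes notation, and Section III states the problem. Section IV gives the plans and the lower bound. Section V treats a convoy as an example, and Section VI concludes. The lemmas are proved in the appendices.

## II. Notation and Preliminaries

### A. Notation

We identify the plane with $\mathbb C$, with Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Put $\omega=e^{2\pi\mathrm i/3}$. The cell centers form the lattice $\Lambda=\mathbb Z+\mathbb Z\omega$, and the six unit steps form $\Phi=\{\pm1,\pm\omega,\pm(1+\omega)\}$. For real $m,y$ let

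$$\|m+y\omega\|=\max\{|m|,|y|,|m-y|\}.$$

On $\Lambda$ this norm counts steps, so it is integer valued and submultiplicative there. We have $|z|\le\|z\|\le 2|z|/\sqrt3$.

The point of $[\alpha,\beta]$ nearest to $s$ is written $[s]_\alpha^\beta$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### B. Sensing Patterns

**Definition 1.** A *sensing pattern* is a finite set $K\supseteq\Phi$ that satisfies $K=\Lambda\cap\operatorname{conv}K$ and is invariant under the twelve symmetries of $\Phi$. We write $H=\max_{v\in K}\|v\|$ and $\rho=\max_{v\in K}|v|$.

The main example is the *disk pattern* $\{v\in\Lambda:|v|\le r\}$ with $r\ge1$. The set $\operatorname{conv}K$ contains a regular hexagon of circumradius $\rho$, and hence the disk of radius $\sqrt3\rho/2$ about $0$. The next property is the usual saturation property of root systems.

**Property 1.** If $v\in K$, $e\in\Phi$ and $n$ is an integer with $0\le n\le2\langle v,e\rangle$, then $v-ne\in K$.

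Indeed, $v-ne$ lies between $v$ and its mirror image $v-2\langle v,e\rangle e$. Note that $2\langle v,e\rangle$ is an integer.

### C. Two Classical Inequalities

For a planar vector field $U$, let $\mathcal EU$ be the symmetric part of its gradient. Put $\partial=(\partial_1-\mathrm i\partial_2)/2$ and $\bar\partial=(\partial_1+\mathrm i\partial_2)/2$. Then $|\bar\partial U|\le C|\mathcal EU|$.

**(F1)** (Poincaré–Korn inequality [8, Ch. II].) If $U$ is Lipschitz on a disk $B$ of radius $\varrho$, there are $\gamma\in\mathbb R$ and $z_0\in\mathbb C$ with
$$\int_B|U(z)-\mathrm i\gamma z-z_0|\le C\varrho\int_B|\mathcal EU|.$$

**(F2)** (Weak type $(1,1)$ of the Beurling transform, a case of the Calderón–Zygmund theorem [9, Ch. II].) If $V$ is Lipschitz with compact support, then for every $s>0$,
$$\operatorname{area}\{|\partial V|>s\}\le \frac Cs\int|\bar\partial V|.$$

## III. Problem Formulation

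### A. System Model

The agents are the vertices of a finite graph $G$, whose edges are called *links*. A *configuration* $x$ assigns a cell $x_i\in\Lambda$ to each agent. It is *admissible* if $x_i-x_j\in K$ for every link $\{i,j\}$. Agents may share a cell, as in [1]. The *proximity graph* of $x$ joins all pairs with $x_i-x_j\in K$.

**Definition 2.** A *run* of length $\tau$ is a sequence of admissible configurations $x(0),\dots,x(\tau)$ with $x_i(t+1)-x_i(t)\in\Phi$ for all $i$ and $t$. A *lazy run* also allows the increment $0$.

We work in the whole plane. For convex workspaces aligned with the grid, this changes nothing.

**Lemma 1.** Let $W$ be a convex polygon with nonempty interior, each side of which lies on a line through two adjacent lattice points. There is a map $\Lambda\to\Lambda\cap W$ that fixes $\Lambda\cap W$ and, applied to each agent, sends runs to runs.

*Proof.* See Appendix A.

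### B. Specification

An *instance* consists of $G$ and two admissible configurations $a,b$. Its *travel* is $\max_i\|b_i-a_i\|$ and its *extent* is $\max_{i,j}\|a_i-a_j\|$. The task is to go from $a$ to $b$. If a step lasts time $T$, arrival at step $\tau$ is expressed by the individual MITL formulas

$$\varphi_i=\Diamond_{[\tau T,\ \tau T+T/2]}\ \mathrm{goal}_i ,$$

evaluated on the time stamps $0,T,2T,\dots$

**Remark 1.** In [1] the dynamics are $\dot x_i=f_i+u_i$ with $|u_i|\le u_{\max}$. Each step ends in a terminal ball about a reference point, which we take to be the cell center. Let $r$ be the sensing radius, and let the balls have a radius $\epsilon$ so small that no lattice vector has length in $(r,r+2\epsilon]$. Then every link-preserving execution gives a run for the disk pattern. Our lower bounds therefore apply whichever transitions the couplings $f_i$ permit.

Our upper bounds assume that all six transitions are available, as when $f_i=0$ and $u_{\max}T\ge1$. A run is then executed by moving between centers at constant speed, which preserves links by convexity. The same system can follow the segments $[a_i,b_i]$ in time $dT$ when the travel is at most $d$, again preserving all links.

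### C. Problem Statement

**Problem 1.** For integers $d,L\ge1$, determine the least $\tau_K(d,L)$ such that every instance with travel at most $d$ and extent at most $L$ has a run from $a$ to $b$ of length at most $\tau_K(d,L)$.

For the upper bounds we choose a lattice origin with $\|a_i\|\le L$ for all $i$. A plan is *oblivious* if the path of agent $i$ depends only on $(a_i,b_i)$, on this origin and on $K,d,L$. An oblivious plan needs neither communication nor knowledge of $G$.

## IV. Proposed Solution

The solution has four parts.

1. Section IV-A compresses the team inside narrow moving bands, where the agents switch from their initial positions to their targets.
2. Section IV-B gives a second plan, suited to fine grids, which contracts the whole team.
3. Section IV-C constructs teams that are slow under every plan.
4. Section IV-D combines the bounds.

### A. Planning with Moving Bands

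*1) Elementary moves.* An *elementary move* passes between two admissible configurations by shifting some set of agents, possibly empty, by one common $e\in\Phi$.

**Lemma 2.** An elementary move is realized by a run of length two. If $x,x'$ are admissible and $x_i'-x_i=n_ie$ for one $e\in\Phi$ and integers $|n_i|\le n$, then $2n$ elementary moves lead from $x$ to $x'$.

*Proof.* See Appendix B.

*2) Adapted coordinates.* Let $p=k+H\omega$ be the rightmost point in the top row of $K$. By symmetry, $\theta=k/H$ lies in $[1/2,1]$. For $z=m+y\omega$ define the linear forms

$$y(z)=y,\qquad \psi(z)=m-\theta y,\qquad \nu(z)=y(z)+\varepsilon\psi(z),$$

where $\varepsilon=1/(2H)$ if $\theta>1/2$ and $\varepsilon=0$ if $\theta=1/2$. Both $|y(z)|$ and $|\psi(z)|$ are at most $\|z\|$. For an integer $|y|\le H$, let $I_y$ be the interval spanned by the values of $\psi$ on row $y$ of $K$.

**Lemma 3.** For every integer $|y|\le H$, the points $\lfloor\theta y\rfloor+y\omega$ and $\lceil\theta y\rceil+y\omega$ belong to $K$. In particular $0\in I_y$. Moreover,

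$$|\nu(v)|+\frac{|\psi(v)|}{2H}\le H\qquad\text{for all }v\in\operatorname{conv}K. \tag{1}$$

*Proof.* See Appendix C.

A *row configuration* assigns a pair $(\psi_i,y_i)\in\mathbb R\times\mathbb Z$ to each agent. It is *admissible* if every link satisfies $|y_i-y_j|\le H$ and $\psi_i-\psi_j\in I_{y_i-y_j}$. Its *rounding* is the configuration

$$x_i=\lfloor\psi_i+\theta y_i\rfloor+y_i\omega .$$

Rounding preserves admissibility, because $\lfloor s\rfloor-\lfloor s'\rfloor$ is the floor or the ceiling of $s-s'$.

**Lemma 4.** Let $(\psi,y)$ and $(\psi,y')$ be admissible row configurations with $|y_i'-y_i|\le n$ for an integer $n$. Suppose that on every link with $\psi_i\ne\psi_j$ the increments $y_i'-y_i$ and $y_j'-y_j$ are equal, and that they are zero if $\theta=1/2$. Then the two roundings are joined by $4n$ elementary moves.

*Proof.* See Appendix D.

In Lemmas 2 and 4, the sequence of directions is fixed in advance. Each agent decides from its own data which moves it joins.

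*3) The plan.* Put $\lambda=4Hd$ and $P=\lceil\sqrt{\lambda(L+d)}\rceil$, and define

$$h(\alpha)=\operatorname{dist}(\alpha,2P\mathbb Z),\qquad F_t^\beta(\alpha)=\int_0^\alpha\mathbf 1\{|h(\alpha')-t|\le\beta\}\,d\alpha'.$$

The plan has stages $t=-5\lambda,\dots,P+5\lambda$. The progress $s_i(t)$ and the virtual position $z_i(t)$ of agent $i$ are defined by

$$z_i(t)=a_i+s_i(t)(b_i-a_i),\qquad s_i(t)=\left[\frac{t-h(\psi(z_i(t)))}{\lambda}\right]_0^1. \tag{2}$$

This is a fixed point equation for $s_i(t)$ with contraction constant at most $d/\lambda\le1/4$. It has a unique solution, and $|s_i(t+1)-s_i(t)|\le1/(\lambda-d)$. Hence

$$\|z_i(t+1)-z_i(t)\|\le1/3. \tag{3}$$

The row configuration at stage $t$ is

$$
\begin{aligned}
\psi_i(t)&=\psi(z_i(t))-F_t^{5\lambda}\big(\psi(z_i(t))\big),\\
y_i(t)&=\Big\lfloor y(z_i(t))+\varepsilon F_t^{3\lambda}\big(\psi(z_i(t))\big)\Big\rfloor .
\end{aligned}
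\tag{4}
$$

The first line collapses each band onto a line parallel to $p$. The second adds a shear, which shortens the links that the collapse would leave at full range. The rounding of (4) is $a$ at the first stage and $b$ at the last.

**Lemma 5.** For $t',t''\in\{t,t+1\}$, the row configuration $(\psi(t'),y(t''))$ is admissible. The pair $(\psi(t),y(t))$, $(\psi(t),y(t+1))$ satisfies the condition on links in Lemma 4.

*Proof.* See Appendix E.

**Proposition 1.** Every instance with travel at most $d$ and extent at most $L$ has an oblivious run of length at most $C(Hd+\sqrt{HdL})$.

*Proof.* To pass from stage $t$ to stage $t+1$, first update $y$ by Lemma 4 and then update $\psi$ by Lemma 2 with $e=1$. Lemma 5 justifies both updates. It remains to bound their sizes.

Let $\beta\in\{3\lambda,5\lambda\}$. The integrand of $F_{t+1}^\beta-F_t^\beta$ is

$$\mathbf 1\{t+\beta<h\le t+\beta+1\}-\mathbf 1\{t-\beta\le h<t-\beta+1\}.$$

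The function $h$ maps each interval $[mP,(m+1)P]$, $m\in\mathbb Z$, isometrically onto $[0,P]$. So the integral over any part of such an interval has modulus at most $1$. The integral over the whole interval is zero when $5\lambda\le t\le P-5\lambda-1$. Call these stages ordinary. At most $20\lambda$ transitions start at other stages.

Thus $|F_{t+1}^\beta(\alpha)-F_t^\beta(\alpha)|$ is at most $1$ at ordinary stages and at most $1+|\alpha|/P$ always. The maps $F_t^\beta$ and $\alpha\mapsto\alpha-F_t^\beta(\alpha)$ are 1-Lipschitz, and $|\psi(z_i(t))|\le L+d$. By (3), both coordinates in (4) change by at most $2$ at ordinary stages and by at most $2+(L+d)/P$ at the others. The total length is therefore at most

$$C\big(P+\lambda+\lambda(L+d)/P\big)\le C\big(Hd+\sqrt{HdL}\big).$$

The bounds on the updates are common to all agents, and (2) and (4) use only $(a_i,b_i)$. Hence the plan is oblivious. ∎

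### B. Planning by Uniform Contraction

**Lemma 6.** Suppose that the travel is at most $d$ and that $\operatorname{conv}K$ contains the disk of radius $4$ about every link vector of $a$ and of $b$. Then there is an oblivious run of length $2d$.

*Proof.* See Appendix F.

**Proposition 2.** Every instance with travel at most $d$ and extent at most $L$ has an oblivious run of length at most $C(d+L/H)$.

*Proof.* If $\rho<200$, this follows from Proposition 1. Otherwise put $Q=\rho/10$ and

$$\Gamma_e(z)=z-\lfloor\langle z,e\rangle/Q\rfloor\, e,\qquad e\in\Phi.$$

A link vector $v$ with $\langle v,e\rangle\ge0$ becomes $v-ne$, where $0\le n\le\lceil\langle v,e\rangle/Q\rceil\le2\langle v,e\rangle$. By Property 1, $\Gamma_e$ preserves admissibility. Let $\Gamma=\Gamma_1\circ\Gamma_\omega\circ\Gamma_{\omega^2}$. Lemma 2 joins $a$ to $\Gamma(a)$, and $\Gamma(b)$ to $b$, in at most $C(1+(L+d)/Q)$ steps.

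Omitting the floors gives a linear map $A$ of norm at most $1$, and $|\Gamma(z)-Az|\le3$. The orthogonal projections onto $1,\omega,\omega^2$ sum to $\frac32I$. Hence $A$ differs from $(1-15/\rho)I$ by at most $4/Q^2=400/\rho^2$ in operator norm. Each link vector $v$ is therefore sent to within $6+400/\rho\le8$ of $(1-15/\rho)v$.

By convexity, $\operatorname{conv}K$ contains the disk of radius $15\sqrt3/2>12$ about the latter point. So Lemma 6 applies to $\Gamma(a)$ and $\Gamma(b)$, whose travel is at most $2(d+6)$. Concatenating the three runs proves the claim. ∎

### C. Lower Bound

We build a network of chains stretched to full range. Shortening a straight line of chains requires moving its ends, so little slack is available. On the other hand, the network contains many panels, and none can reach its target without using slack for a long time.

*1) The network.* Let $q,q'$ be consecutive lattice points on a side of $\operatorname{conv}K$. Put

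$$\delta=q'-q,\qquad g=\frac{q+q'}2,\qquad \phi(z)=\frac{\operatorname{Im}(z\bar\delta)}{|\delta|}.$$

Order $q,q'$ so that $\phi(q)=\phi(q')=\max_K\phi>0$. Since $g$ is a boundary point of $\operatorname{conv}K$, the inscribed disk and the parallelogram law give

$$|g|\ge\sqrt3\rho/2,\qquad|\delta|\le\rho. \tag{5}$$

For $\xi\in\Lambda$ and $\ell\in\mathbb Z/3$, put $\xi_\ell=y(\omega^{-\ell}\xi)$. These coordinates identify $\Lambda$ with the integer triples of sum zero, and $\|\xi\|=\max_\ell|\xi_\ell|$. Adding $\omega^\ell$ keeps $\xi_\ell$ and lowers $\xi_{\ell+1}$ by one.

Fix integers $n,M\ge1$, and let $S$ be the set of integers within distance $n$ of $8n\mathbb Z$. The *scaffold* consists of the edges $[\xi,\xi+\omega^\ell]$ that have $\xi_\ell\in S$ and lie in $\{\|z\|\le9nM\}$. Their endpoints are its *nodes*. The scaffold is a union of at most $57nM$ straight segments. It is connected, since each segment meets one of the three segments through $0$.

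A *panel* is a hexagon $\{\|z-\zeta\|\le n\}$ with $\zeta\in8n\Lambda$ and $\|\zeta\|\le8nM$. There are at least $M^2$ panels. They are disjoint, and every lattice edge in a panel belongs to the scaffold.

Let $\operatorname{saw}$ be the $8n$-periodic function equal to $s$ on $[-2n,2n]$ and to $4n-s$ on $[2n,6n]$. For a node with $\xi_\ell\in S$, define $w(\xi)\in\Lambda$ by

$$w(\xi)_\ell=\operatorname{saw}(\xi_\ell),\qquad w(\xi)_{\ell+1}=\operatorname{saw}(\xi_{\ell+1}).$$

If two coordinates of $\xi$ lie in $S$, then $\sum_\ell\operatorname{saw}(\xi_\ell)=0$, so the choice of $\ell$ is immaterial. We have $\|w\|\le4n$, and $w(\xi)=\xi-\zeta$ on the panel with center $\zeta$. Along a scaffold edge of direction $\omega^\ell$, the value of $w$ changes by $\pm\omega^\ell$.

*2) The agents.* Each node $\xi$ carries an agent with start $6g\xi$ and target $6g\xi+\delta w(\xi)$. Each scaffold edge $[\xi,\xi+\omega^\ell]$ carries five more agents. With the two node agents they form a chain whose six initial link vectors are

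$$\omega^\ell\,(q,\ q',\ q,\ q',\ q',\ q).$$

Their targets are obtained by changing one link. If $w$ increases by $\omega^\ell$ along the edge, the third entry becomes $q'$. Otherwise the fourth entry becomes $q$. Let $G$ be the full proximity graph of the initial configuration.

**Lemma 7.** The initial cells are distinct, $G$ is connected and the target configuration is admissible. The travel is at most $4n\|\delta\|$ and the extent is at most $114HnM$.

*Proof.* See Appendix G.

*3) Slack.* Let $\Delta(\xi)\in\Lambda$ denote the displacement of the agent of node $\xi$ from its start. The *slack* of a scaffold edge $E=[\xi,\xi+\omega^\ell]$ is

$$\sigma_E(\Delta)=-\phi\Big(\omega^{-\ell}\big(\Delta(\xi+\omega^\ell)-\Delta(\xi)\big)\Big).$$

In an admissible configuration, $6g+\omega^{-\ell}(\Delta(\xi+\omega^\ell)-\Delta(\xi))$ is a sum of six elements of $K$. Hence $\sigma_E(\Delta)\ge0$.

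Fix a smooth function $0\le\eta_1\le1$ that is supported in $\{|z|<1/2\}$ and equals $1$ on $\{|z|\le1/4\}$. On the panel with center $\zeta$, extend $\Delta$ affinely to each unit triangle. Put $\eta(z)=\eta_1((z-\zeta)/n)$, and define the *mean slope* of the panel by

$$\mu(\Delta)=\frac{\int\eta\,\partial_1\Delta}{\int\eta}\in\mathbb C .$$

**Lemma 8.** For every $\Lambda$-valued function $\Delta$ on the nodes of a panel,

$$|\mu(\Delta)|\le\frac Cn\max|\Delta|,\qquad \operatorname{dist}(\mu(\Delta),\Lambda)\le\frac C{n^2}\sum_{E\subset\text{panel}}|\sigma_E(\Delta)| .$$

*Proof.* See Appendix H.

**Proposition 3.** There is an absolute constant $c_0$ with the following property. For every $K$, $d\ge c_0H$ and $L\ge1$, some instance with travel at most $d$ and extent at most $L$ has no lazy run shorter than $c(d+\sqrt{dL/H})$. Its initial cells are distinct, and $G$ is their proximity graph and is connected.

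*Proof.* Consider a lazy run of length $\tau$ for the instance of Lemma 7, and let $\Delta_t$ be the displacement at step $t$. Along each straight segment of the scaffold, the slacks telescope to a sum of at most $2\tau$. Therefore

$$\sum_{t=1}^\tau\sum_E\sigma_E(\Delta_t)\le114\,nM\tau^2. \tag{6}$$

In each panel, $\mu(\Delta_0)=0$ and $\mu(\Delta_\tau)=\delta$. Apply the first estimate of Lemma 8 to $\Delta_{t+1}-\Delta_t$. It shows that $\|\mu(\Delta_t)\|$ changes by at most $C/n$ per step. If $n$ is at least a suitable absolute integer $n_0$, this quantity spends at least $cn$ steps in each of the intervals

$$[m+\tfrac14,\ m+\tfrac34],\qquad m=0,\dots,\|\delta\|-1 .$$

Lattice points have integer norm, so $\operatorname{dist}(\mu(\Delta_t),\Lambda)\ge\sqrt3/8$ at these steps. By the second estimate of Lemma 8, the panel then has total slack at least $cn^2$. Summing over steps and panels and comparing with (6) gives $cM^2n^3\|\delta\|\le114nM\tau^2$. That is,

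$$\tau^2\ge c\,(n\|\delta\|)(nM). \tag{7}$$

Take $c_0=8n_0$, $n=\lfloor d/(4\|\delta\|)\rfloor$ and $M=\lfloor L/(114Hn)\rfloor$. Since $\|\delta\|\le2H$, we have $n\ge n_0$. If $M\ge1$, then (7) gives $\tau\ge c\sqrt{dL/H}$. If $M=0$, then $\sqrt{dL/H}\le6d$. Finally, two adjacent agents translated by $d$ cells need $d$ steps. One of these two instances has the required property. ∎

### D. Time Complexity

Propositions 1–3 together give the main result.

**Theorem 1.** For every sensing pattern $K$ and all integers $d\ge c_0H$ and $L\ge1$,

$$c\Big(d+\sqrt{dL/H}\Big)\le\tau_K(d,L)\le C\min\Big\{Hd+\sqrt{HdL},\ d+L/H\Big\}.$$

The upper bound is attained by oblivious plans, and the lower bound holds even for lazy runs. Within this range of parameters:

1. For fixed $K$, we have $\tau_K(d,L)=\Theta(d+\sqrt{dL})$.
2. On any family of triples $(K,d,L)$, the stretch $\tau_K(d,L)/d$ is bounded if and only if $L/(dH)$ is bounded.

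**Remark 2.** Let the hexagons have physical side length $R$, and let $r_*,d_*,L_*$ be the physical sensing radius, travel and extent. Then $L/(dH)$ is comparable to $RL_*/(r_*d_*)$. In the range of Theorem 1, deadlines are therefore preserved up to a constant factor for all instances exactly when

$$R=O(r_*d_*/L_*).$$

No cell size chosen from the sensing radius and the travel distance alone works for teams of every size.

**Remark 3.** The geometry matters. Take square cells with the four axis moves and waiting, and the pattern $\{\max(|v_1|,|v_2|)\le H\}$. The clipping argument of Appendix B, applied to one coordinate after the other, gives $O(d)$ steps for every team. By Theorem 1, no hexagonal sensing pattern has this property.

## V. Example: A Convoy

For large sensing disks, a delay already occurs when the agents form a single file.

**Proposition 4.** Let $K$ be the disk pattern with $r\ge30$. For every $N\ge2$ there is an instance with $N$ agents and travel at most $2H$, whose graph is both a path and the initial proximity graph, such that every lazy run has length at least $\frac12\sqrt{(N-1)/r}$.

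*Proof.* The polygon $\operatorname{conv}K$ lies in the disk of radius $r$ and contains the disk of radius $r-1$. Since $r-1>r\cos(\pi/12)$, it has more than twelve sides. Only twelve primitive lattice vectors have $\|v\|\le2$. So we can choose $q,q'$ as in Section IV-C with $\|\delta\|\ge3$.

Let the initial link vectors alternate as $q,q',q,\dots$ Applying $\phi$ shows that only consecutive agents are linked. For the target, displace every second agent by $\delta$, so that the links become $q',q,q',\dots$

A link vector $v$ changes by at most $2$ in $\|\cdot\|$ per step. It must therefore leave the line through $q$ and $q'$ at some step. At that step $\phi(q)-\phi(v)\ge\sqrt3/(2|\delta|)\ge\sqrt3/(2r)$. At any step, the nonnegative quantities $\phi(q)-\phi(v)$ telescope along the path to at most $2\tau$. Hence $2\tau^2\ge(N-1)\sqrt3/(2r)$. ∎

A connected team has extent at most $HN$. For fixed $r\ge30$ and fixed $d\ge2H$, Propositions 1 and 4 thus show that the worst case over connected teams of $N$ agents is $\Theta(\sqrt N)$ steps. The continuous maneuver takes a time independent of $N$.

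## VI. Conclusions and Future Work

For a fixed sensing range and $d\ge c_0H$, preserving links in the hexagonal abstraction raises the worst-case duration of a maneuver from $d$ to $\Theta(d+\sqrt{dL})$. Decentralization costs only a further constant factor in the worst case.

The slow instances use links at the limit of the sensing range. By Lemma 6, this is unavoidable up to a margin of four cells. When the links are all initially connected pairs, no such margin is guaranteed.

The threshold for bounded stretch is uniform in $H$, but beyond that threshold our bounds do not determine the exact dependence on $H$. Obstacles, collision avoidance and three-dimensional partitions also remain open.

## Appendix A: Proof of Lemma 1

For a side of $W$, define the *fold* that fixes the closed half-plane containing $W$ and reflects the other half-plane onto it. A fold maps $\Lambda$ into $\Lambda$. Adjacent lattice points never lie strictly on opposite sides of the line, so they remain adjacent.

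A fold also preserves links. Only the case in which exactly one end is reflected needs checking. After a lattice symmetry, the line is the real axis and the link vector $z-z'$ becomes $z-\bar z'$. This lattice point lies between $z-z'$ and its conjugate, so it belongs to $K$.

Apply the folds of all sides cyclically. Whenever a point moves, its distance to a fixed interior point of $W$ strictly decreases. Since $\Lambda$ is discrete, each point eventually stops, and it stops in $W$. The limit map has the required properties. ∎

## Appendix B: Proof of Lemma 2

Write $e=e'+e''$ with $e',e''\in\Phi$. First all agents move by $e'$, which changes no link vector. Then the selected agents move by $e''$ and the others by $-e'$.

For the second claim, replace each $n_i$ by $[n_i]_\alpha^\beta$, where $[\alpha,\beta]$ runs through

$$[0,0],\ [0,1],\ \dots,\ [0,n],\ [-1,n],\ \dots,\ [-n,n].$$

Clipping is nondecreasing and 1-Lipschitz. Each link vector therefore stays on the segment between its initial and final values, and so stays in $K$. Consecutive configurations differ by an elementary move. ∎

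## Appendix C: Proof of Lemma 3

We have $p=k(1+\omega)+(H-k)\omega$ and $\langle1+\omega,\omega\rangle>0$. Repeated use of Property 1 shows that $K$ contains $m(1+\omega)+m'\omega$ for all integers $0\le m\le k$ and $0\le m'\le H-k$.

If $0\le y\le H$ and $m\in\{\lfloor\theta y\rfloor,\lceil\theta y\rceil\}$, then $m$ and $m'=y-m$ lie in these ranges. So $m+y\omega\in K$. Negative rows follow from $K=-K$.

By convexity and central symmetry, (1) reduces to $\nu(v)+|\psi(v)|/(2H)\le H$ for $v\in K$. If $y(v)\le H-1$, this follows from $|\psi(v)|\le H$. On the top row $\psi(v)\le0$, which gives equality when $\theta>1/2$. When $\theta=1/2$, the top row is $\{p\}$ and $\psi(p)=0$. ∎

## Appendix D: Proof of Lemma 4

Clip the increments $y_i'-y_i$ as in Appendix B. A link with equal increments is unchanged. Any other link has $\psi_i=\psi_j$, and its row difference stays in $[-H,H]$, so it stays admissible by Lemma 3. Each of the $2n$ resulting steps inherits the hypothesis. By time reversal, it suffices to realize increments in $\{0,1\}$ by two elementary moves.

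Call an agent with increment $1$ a *mover*. Its rounded position changes by $\omega$ or by $1+\omega$.

*Case $\theta=1/2$.* First move the movers whose step is $\omega$, and then the remaining movers. Every link containing a mover has $\psi_i=\psi_j$. It can fail in between only if $y_i-y_j=H$ and $i$ has moved while $j$ has not. Then $j$ is also a mover, because $(\psi,y')$ is admissible. Since $\theta H$ is an integer, $i$ and $j$ have the same step, a contradiction.

*Case $\theta>1/2$.* First shift all movers by $\omega$, and then shift by $1$ those that need it. Only links from a mover $i$ to a nonmover $j$ change in the first move. Such a link has $\psi_i=\psi_j$. Its vector before the move is therefore $v=m+y\omega$, with $-H\le y\le H-1$ and $m\in\{\lfloor\theta y\rfloor,\lceil\theta y\rceil\}$. We must show that $v+\omega\in K$.

If $y<0$, then $m\ge y$, so $2\langle v,-\omega\rangle=m-2y\ge1$. Property 1 applies.

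If $y\ge0$, put $m'=\lceil\theta(y+1)\rceil$. By Lemma 3 and the symmetry $z\mapsto-\bar z$, row $y+1$ of $K$ contains all first coordinates from $y+1-m'$ to $m'$. Clearly $m\le m'$. Since $\theta>1/2$,

$$m+m'\ge\lfloor y/2\rfloor+\lfloor(y+1)/2\rfloor+1=y+1.$$

Thus $m$ lies in the required range. ∎

## Appendix E: Proof of Lemma 5

Fix a link $\{i,j\}$. Let $J$ be the interval of radius $H+d$ about $\psi(a_i)$. It contains $\psi(z_i)$ and $\psi(z_j)$ at all stages. Put $\chi=h(\psi(a_i))-t$. Since $H+d+1\le\lambda$,

$$|h(\alpha)-t'-\chi|\le\lambda\qquad\text{for }\alpha\in J,\ t'\in\{t,t+1\}. \tag{8}$$

If $|\chi|\le4\lambda$, then $F_{t'}^{5\lambda}$ has slope $1$ on $J$, so $\psi_i(t')=\psi_j(t')$. The condition of Lemma 4 is then vacuous for this link. By Lemma 3, admissibility reduces to $|y_i(t'')-y_j(t'')|\le H$. As $H$ is an integer, it suffices to prove this bound before taking floors in (4). We do so in Cases 1 and 2.

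*Case 1: $|\chi|\le2\lambda$.* By (8), $F_{t''}^{3\lambda}$ has slope $1$ on $J$. The difference before taking floors is $\nu(z_i-z_j)$, evaluated at stage $t''$. Write

$$z_i-z_j=v+(s_i-s_j)(b_j-a_j),\qquad v=(1-s_i)(a_i-a_j)+s_i(b_i-b_j)\in\operatorname{conv}K .$$

By (2),

$$\lambda|s_i-s_j|\le|\psi(z_i-z_j)|\le|\psi(v)|+d\,|s_i-s_j|,$$

so $|s_i-s_j|\le|\psi(v)|/(3Hd)$. Also $|\nu(b_j-a_j)|\le3d/2$. Inequality (1) now gives

$$|\nu(z_i-z_j)|\le|\nu(v)|+\frac{|\psi(v)|}{2H}\le H .$$

In the two remaining cases $|\chi|>2\lambda$. By (2) and (8), the values of $s_i$ and $s_j$ at stages $t$ and $t+1$ are then all $0$ or all $1$. Both virtual positions are fixed lattice points, with difference $v\in K$.

*Case 2: $2\lambda<|\chi|\le4\lambda$.* The difference before taking floors is $y(v)+\kappa\varepsilon\psi(v)$ for some $\kappa\in[0,1]$. It lies between $y(v)$ and $\nu(v)$, hence in $[-H,H]$.

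*Case 3: $|\chi|>4\lambda$.* By (8), $F_{t''}^{3\lambda}$ is constant on $J$. So $y_i(t'')-y_j(t'')=y(v)$ at both stages. The two increments are therefore equal, and they vanish if $\varepsilon=0$. Finally, $\psi_i(t')-\psi_j(t')$ lies between $0$ and $\psi(v)$, hence in $I_{y(v)}$. ∎

## Appendix F: Proof of Lemma 6

For $t=0,\dots,d$, let $x_i(2t)$ be a lattice point nearest to $a_i+(t/d)(b_i-a_i)$. The rounding error is at most $1/\sqrt3$ in $|\cdot|$ and at most $2/3$ in $\|\cdot\|$. Thus the integer $\|x_i(2t+2)-x_i(2t)\|$ is at most $2$. Every lattice vector of norm at most $2$ is a sum of exactly two elements of $\Phi$, which provides $x_i(2t+1)$.

Both $x_i(2t)$ and $x_i(2t+1)$ are within $1+1/\sqrt3<2$ of the interpolated point. Each link vector is therefore within $4$ of a convex combination of its initial and final values. By hypothesis and convexity, it belongs to $K$. ∎

## Appendix G: Proof of Lemma 7

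Only the third or fourth link of a chain changes. So the first two agents from either end of a chain have the same displacement as the node at that end. The middle agent has the displacement of one of the two nodes. The travel is thus at most $4n\|\delta\|$.

Node agents start within $54HnM$ of the origin, and every agent starts within $3H$ of a node agent. This bounds the extent. The graph $G$ contains the chains, so it is connected, and all chain links are admissible at the target.

Along a chain of direction $\omega^\ell$, the function $\phi(\omega^{-\ell}z)$ increases by $\max_K\phi$ at each link. Hence the agents of one chain start in distinct cells, and only consecutive ones are linked.

Now consider two linked agents that share no chain. Give the $m$th agent on $[\xi,\xi+\omega^\ell]$, for $0\le m\le6$, the *shadow* $g(6\xi+m\omega^\ell)$. Each agent starts within $|\delta|/2$ of its shadow. By (5), the two shadows are at most $2\rho\le4|g|/\sqrt3$ apart.

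The shadows lie on different edges of a triangular grid of side $6|g|$. Disjoint edges of this grid are at least $3\sqrt3|g|$ apart, so the two edges share a node. They meet at an angle of at least $\pi/3$, so both shadows are within $8|g|/3$ of that node. Both agents are therefore at most two links from it. They have the same displacement, and their link vector is the same at the target as at the start.

Two agents starting in the same cell would be linked, so they too would be within two links of a common node. But the offsets of such agents from that node agent are $0$, $eq$ and $2eg$, where $e\in\Phi$ is the outgoing direction of the chain. These are distinct, because $2|g|>\rho\ge|q|>0$. ∎

## Appendix H: Proof of Lemma 8

Integration by parts gives the first estimate, since $\int|\partial_1\eta|\le Cn$ and $\int\eta\ge cn^2$.

For the second, we follow the standard cutoff proof of the weak-type Korn inequality and then use integrality. Put $U=\mathrm i\Delta\bar\delta/|\delta|$, and let $\Sigma$ be the sum of $|\sigma_E(\Delta)|$ over the panel. For an edge $E=[\xi,\xi+\omega^\ell]$,

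$$\langle\omega^\ell,\ U(\xi+\omega^\ell)-U(\xi)\rangle=\sigma_E(\Delta).$$

On a unit triangle, the three slacks are thus the values of the quadratic form $\mathcal EU$ at $1,\omega,\omega^2$. These values determine the form. The disk $B$ of radius $n/2$ about $\zeta$ lies in the panel, so $\int_B|\mathcal EU|\le C\Sigma$. By (F1), there is a field $U_0=U-\mathrm i\gamma z-z_0$ with

$$\int_B|U_0|\le Cn\Sigma. \tag{9}$$

Integrating by parts and using (9), we obtain

$$|\mu(U)-\mathrm i\gamma|=|\mu(U_0)|\le C\Sigma/n^2. \tag{10}$$

Let $V=\eta U_0$. Since $\bar\partial U_0=\bar\partial U$ and $|\nabla\eta|\le C/n$, inequality (9) gives $\int|\bar\partial V|\le C\Sigma$. We have $\partial_1=\partial+\bar\partial$, so (F2) and Markov's inequality give

$$\operatorname{area}\{|\partial_1V|>s\}\le C\Sigma/s\qquad(s>0).$$

On the disk of radius $n/4$ about $\zeta$, we have $\partial_1V=\partial_1U-\mathrm i\gamma$. This function is constant on each unit triangle, and the disk has area $\pi n^2/16$. Hence some triangle satisfies $|\partial_1U-\mathrm i\gamma|\le C\Sigma/n^2$. By (10), on that triangle

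$$|\partial_1\Delta-\mu(\Delta)|=|\partial_1U-\mu(U)|\le C\Sigma/n^2 .$$

There $\partial_1\Delta$ is the difference of the values of $\Delta$ at the ends of the horizontal edge, so it belongs to $\Lambda$. ∎

## References

[1] A. Nikou, S. Heshmati-alamdari, C. Verginis and D. V. Dimarogonas, "Decentralized abstractions and timed constrained planning of a general class of coupled multi-agent systems," *IEEE Conference on Decision and Control*, 2017.

[2] D. Boskos and D. V. Dimarogonas, "Decentralized abstractions for multi-agent systems under coupled constraints," *European Journal of Control*, 2019.

[3] A. Nikou, D. Boskos, J. Tumova and D. V. Dimarogonas, "On the timed temporal logic planning of coupled multi-agent systems," *Automatica*, 2018.

[4] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689.

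[5] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer and A. Schmidt, "Efficiently reconfiguring a connected swarm of labeled robots," arXiv:2209.11028.

[6] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos and M. Opler, "Exact algorithms for multiagent path finding with communication constraints on tree-like structures," arXiv:2412.08556.

[7] N. Chandgotia and B. Marcus, "Mixing properties for hom-shifts and the distance between walks on associated graphs," arXiv:1607.08357.

[8] R. Temam, *Mathematical Problems in Plasticity*. Gauthier-Villars, 1985.

[9] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
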